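\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,framed,hyperref}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\tO}{\tilde{O}}
\allowdisplaybreaks

\begin{document}
\title{Streaming Binary $\ell_0$-Low Rank Approximation with Missing Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
We study binary $\ell_0$-low rank approximation when the rows of an $n\times d$ matrix arrive in a stream and any number of entries may be missing.
For fixed rank $r$, over $\F_2$ or the Boolean semiring, we show that one pass and $d^{r+1}(\log(nd)/\eps)^{O(1)}$ bits suffice to find a $(1+\eps)$-approximate right factor.
The pass takes polynomial time and produces a coreset whose size has the optimal exponent $r$; the final search over the coreset takes exponential time.
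We also show that $d^{r+1-o(1)}$ bits are necessary for some $\eps=d^{-o(1)}$, so the exponent $r+1$ is optimal among schemes with space polynomial in $1/\eps$.
Over $\F_2$ with $r\ge2$, this lower bound holds even with $d^{o(1)}$ passes.
For binary $k$-means, and for Euclidean $k$-means on polynomially bounded integer data, we obtain the corresponding one-pass bounds with exponent $k+1$ for every fixed $k\ge 2$.
\end{abstract}

\section{Introduction}
Low rank approximation is often applied to matrices that are only partly known. A user rates a few items, and a sequencing read covers a few sites. In this work we ask how much memory is needed to fit a low rank binary model to a stream of such rows.

A \emph{row} is a vector $x\in\{0,1,*\}^d$, where $*$ marks a missing entry. For a center $c$, a center set $C$ and a multi-set $X$ of rows, let
\[
\Phi(c,x)=\sum_{j:\,x_j\neq *}(x_j-c_j)^2,\qquad \Phi(C,x)=\min_{c\in C}\Phi(c,x),\qquad \Phi(C,X)=\sum_{x\in X}\Phi(C,x).
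\]
For a binary center, $\Phi(c,x)$ counts the mismatches on the observed entries. We say that $C$ \emph{fits} $x$ if $\Phi(C,x)=0$.

\begin{quote}
\underline{\it Binary $\ell_0$-rank-$r$ approximation with missing entries}: Given $n$ rows $X$, find $\V\in\{0,1\}^{r\times d}$ that minimises $\Phi(C,X)$, where $C=\{\lambda\V:\lambda\in\{0,1\}^r\}$. The product is taken over $\F_2$ or over the Boolean semiring.
\end{quote}
The optimum is the least number of observed entries that have to be changed before the matrix can be completed to rank $r$. Once $\V$ is known, the left factor can be written in one further pass. Ban {\it et al.}~\cite{ban} and Fomin {\it et al.}~\cite{fomin} obtained a PTAS for complete matrices by treating the problem as clustering with $k=2^r$ constrained centers. The clustering problem extends to incomplete rows in the same way.

\begin{quote}
\underline{\it Constrained binary $k$-means with missing entries}: Given $n$ rows $X$ and non-empty relations $R_1,\dots,R_d\subseteq\{0,1\}^k$, find binary centers $c_1,\dots,c_k$ with $(c_1[j],\dots,c_k[j])\in R_j$ for every $j$ that minimise $\Phi(C,X)$.
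\end{quote}
Our method also applies to the Euclidean version of this problem.
\begin{quote}
\underline{\it Euclidean $k$-means with missing entries}: Given $n$ rows $X$ from $\{0,\dots,\Delta,*\}^d$, find $k$ centers in $\mathbb{R}^d$ that minimise $\Phi(C,X)$.
\end{quote}
Throughout, $r$ and $k$ are constants and an upper bound on $n$ is known. We put $\Delta=1$ in the binary problems. We write
\[
\rho=r\ \text{ for the two rank problems},\qquad \rho=k\ \text{ for the two clustering problems}.
\]
The notation $\tO(\cdot)$ hides a factor $(\log(2nd\Delta)/\eps)^{O(\rho)}$.

\paragraph{Comparison with complete matrices}
Bhattacharya, Goyal, Jaiswal and Kumar~\cite{bgjk} gave a 3-pass PTAS for constrained binary $k$-means and a 4-pass PTAS for binary $\ell_0$-rank-$r$ approximation on complete rows. For fixed $k$ and $\eps$ they use $d\cdot\mathrm{polylog}(n)$ space. They first find a constant factor solution, and then use its centers as proxies for the rows that are close to them. They ask how far the number of passes and the space can be reduced.

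The proxy argument depends on the triangle inequality, which fails when entries are missing: the row $(0,*)$ is at distance zero from both $(0,0)$ and $(0,1)$. A general tool that survives is the coreset of Braverman, Jiang, Krauthgamer and Wu~\cite{bjkw}. Without a bound on the number of missing entries it has $d^{O(k)}$ rows. For rank $r$ this gives $d^{O(2^r)}$, while the output has only $rd$ bits. This raises the following question:
\begin{quote}
{\it What is the space complexity of a streaming approximation scheme when entries are missing, and do additional passes reduce it?}
\end{quote}

\paragraph{A coreset of optimal exponent}
An \emph{$\eps$-coreset} of $X$ is a weighted subset of $X$ whose cost is within a factor $1\pm\eps$ of $\Phi(C,X)$ for every feasible $C$. In the Euclidean case we require this for centers in $\{0,\dots,\Delta\}^d$. Real centers will be handled by refining the grid.

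Our construction has three steps. First, we express the statement ``$C$ fits $x$'' as an inclusion between two subspaces of a space of dimension about $d^\rho$. For rank $r$, this is where the exponent falls from $2^r$ to $r$. Second, we recover the value of $\Phi(C,x)$, up to $1\pm\eps$, from a few such statements about randomly weakened versions of $x$. We call these random weakenings \emph{probes}. Third, we set aside $\tO(d^\rho)$ rows, after which cheap solutions can produce very few patterns of answers on the other rows. We can then discard half of the other rows at random. A union bound over all $2^{\Theta(d)}$ solutions, in place of the third step, would lose a factor of $d$.

The procedure is given below. The scales, probes, subspaces $W_J(x)$ and parameters are defined in Section~\ref{sec:upper}.

\begin{framed}
\noindent{\tt Halve}($X,\eta$)\\
\hspace*{0.2in}{\bf Inputs}: Rows $X$ of equal weight, and accuracy $\eta$\\
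\hspace*{0.2in}{\bf Output}: A weighted subset of $X$\\
\hspace*{0.2in}(1) $S\leftarrow\emptyset$\\
\hspace*{0.2in}(2) For each scale $t\in\{t_0,\dots,t_{H-1}\}$:\\
\hspace*{0.2in}(3)\hspace*{0.2in} Repeat $\tau$ times:\\
\hspace*{0.2in}(4)\hspace*{0.4in} Draw $B$ probes of scale $t$\\
\hspace*{0.2in}(5)\hspace*{0.4in} Find $A\subseteq X\times[B]^\kappa$ minimising $M\cdot\dim\big(\sum_{(x,J)\in A}W_J(x)\big)-|A|$\\
\hspace*{0.2in}(6)\hspace*{0.4in} Mark each row $x$ that has a pair $(x,J)\notin A$\\
\hspace*{0.2in}(7)\hspace*{0.2in} Add to $S$ the rows marked at least $\eta\tau/2$ times at this scale\\
\hspace*{0.2in}(8) Keep the rows of $S$ with their weight\\
\hspace*{0.2in}(9) For each other row, toss a fair coin to discard it or double its weight
\end{framed}

\begin{theorem}[Main result: upper bound]\label{thm:upper}
Let $0<\eps\le 1/2$. For each of the four problems there is a one-pass algorithm that uses $\tO(d^{\rho+1})$ bits and polynomial time, and with probability at least $0.9$ outputs an $\eps$-coreset of $\tO(d^{\rho})$ rows. With an exhaustive search after the pass, a $(1+\eps)$-approximate solution is obtained in the same space.
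\end{theorem}

One cannot expect to replace the exhaustive search by a polynomial time algorithm, since binary $2$-means with missing entries is already $\mathsf{APX}$-hard~\cite{cilibrasi}. The next statement shows that the exponent of the coreset size is optimal. It also gives the space complexity of the noiseless problem.

\begin{proposition}\label{prop:exact}
Let $r\ge1$ and $k\ge2$. Each of the four problems has inputs on which every $\frac12$-coreset has $\Omega(d^\rho)$ rows. For the three binary problems, deciding in one pass whether the optimum is zero can be done with $O(d^\rho\log d)$ bits and requires $\Omega(d^\rho)$ bits.
\end{proposition}

\paragraph{The price of noise}
Theorem~\ref{thm:upper} spends $d$ bits on each row of the coreset, whereas the noiseless problem can be solved with about $d^\rho$ bits in total. It is natural to suspect that the rows can be compressed. We show that they cannot, even by an algorithm that only has to output one good solution. Our lower bounds apply to randomised algorithms with success probability $2/3$ and unlimited time, on inputs with entries in $\{0,1,*\}$ and $n=d^{O(1)}$ rows.

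\begin{theorem}[Main result: one-pass lower bound]\label{thm:onepass}
Let $r\ge1$ and $k\ge2$. For each of the four problems, a one-pass algorithm that outputs a $(1+\eps)$-approximate solution needs
\begin{enumerate}
\item[(a)] $d^{\rho+1-o(1)}$ bits, for some $\eps=2^{-O(\sqrt{\log d})}$;
\item[(b)] $d^{\rho+\Omega(1/\log\log d)}$ bits, for some constant $\eps>0$.
\end{enumerate}
For binary $k$-means this holds without any constraints on the centers.
\end{theorem}

Thus the least $c$ for which there is a one-pass scheme with space $d^{c}(\log(nd\Delta)/\eps)^{O(1)}$ is exactly $\rho+1$. Over $\F_2$, more passes do not change this exponent.

\begin{theorem}[Main result: multi-pass lower bound]\label{thm:multipass}
Let $r\ge2$. For some $\eps=2^{-O(\sqrt{\log d})}$, every $p$-pass algorithm that outputs a $(1+\eps)$-approximate solution for rank $r$ over $\F_2$ with missing entries needs $d^{r+1-o(1)}/p$ bits.
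\end{theorem}

We do not determine the exponent when $\eps$ is a fixed constant. It lies between $\rho$ and $\rho+1$, and Section~\ref{sec:conclusion} explains the obstacle to improving the upper bound.

\subsection{Related work}
On complete binary rows the Hamming distance is the squared Euclidean distance, so streaming coresets for $k$-means apply; see~\cite{cwwz,eehs} for recent constructions. Velingker {\it et al.}~\cite{vvwz} used coresets to obtain two-pass algorithms for binary matrix factorisation. For Euclidean $k$-means with at most $j$ missing entries per row, Eiben {\it et al.}~\cite{eiben} gave an efficient PTAS for fixed $j$ and $k$. Braverman {\it et al.}~\cite{bjkw} gave coresets of size $(jk)^{O(\min(j,k))}(\eps^{-1}d\log n)^2$. Their result holds for real data and is preferable to ours when $j$ is small.

Our counting lemma (Lemma~\ref{lem:count}) is a known tool, which we prove for completeness. It is Karger's contraction argument~\cite{karger}, in the form developed for submodular functions by Quanrud~\cite{quanrud} and for linear codes by Khanna, Putterman and Sudan~\cite{kps-code}. Jansen and Pieterse~\cite{jp} used linear dependence to remove redundant constraints. Brakensiek and Guruswami~\cite{bg} showed that redundancy governs the sparsification of $0/1$-valued constraints. These results preserve the number of rows that are not fitted, whereas we must preserve the sum of their distances to the centers. Probes provide the link between the two. They resemble the distance tests of Kushilevitz, Ostrovsky and Rabani~\cite{kor}, and the replacement of a hyperedge by random sub-hyperedges in the work of Kenneth and Krauthgamer~\cite{kk}.

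Our lower bounds use Ruzsa--Szemer\'edi graphs~\cite{rs}, which Goel, Kapralov and Khanna~\cite{gkk} applied to streaming matching. Kapralov {\it et al.}~\cite{kkty} used them to show that hyperedges cannot be stored cheaply. Khanna, Putterman and Sudan~\cite{kps-cuts} extended this to a nearly cubic bound for sketching the cuts of a directed hypergraph with subconstant $\eps$. We borrow from these two papers the idea of hiding information in induced matchings. Their bounds concern sketches that answer all queries. Ours concern finding a single solution, and Theorem~\ref{thm:multipass} allows many passes.

\section{Analysis of the algorithm (Proof of Theorem~\ref{thm:upper})}\label{sec:upper}
Until the last paragraph of this section, all centers lie in $\{0,\dots,\Delta\}^d$. So $\Phi(C,x)$ is an integer between $0$ and $d\Delta^2$. Fix $0<\eta\le1/10$. Our goal is the following statement.

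\begin{lemma}\label{lem:halve}
There is $s=d^\rho(\log(2nd\Delta)/\eta)^{O(\rho)}$ with the following property. On a multi-set $X$ of at most $n$ rows of weight one, {\tt Halve} chooses a set $S$ of at most $s$ rows. With probability at least $1-(100n)^{-2}$, its output has cost $(1\pm O(\eta))\Phi(C,X)$ for all feasible $C$ simultaneously.
\end{lemma}

We start with the probes. A \emph{probe of scale $t$} consists of independent radii $\theta_1,\dots,\theta_d\ge0$ with $\pr[\theta_j\ge a]=e^{-a^2/t}$. Put $g_j=\max(1,\lfloor\eta\theta_j\rfloor)$. A center $c$ \emph{passes} the probe on the row $x$ if
\begin{equation}\label{eq:pass}
g_j\cdot\big|\lfloor x_j/g_j\rfloor-\lfloor c_j/g_j\rfloor\big|\le\theta_j\qquad\text{for every $j$ with $x_j\ne *$.}
\end{equation}
For binary data, this says that $c$ agrees with the observed entries of $x$ in the random column set $T=\{j:\theta_j<1\}$.

\begin{lemma}\label{lem:probe}
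For every $c$ and $x$,
\[
\exp\Big(-\frac{\Phi(c,x)}{(1-\eta)^2t}\Big)\le\pr[c\text{ passes on }x]\le\exp\Big(-\frac{\Phi(c,x)}{(1+\eta)^2t}\Big).
\]
For a fixed probe, row and observed column $j$, at most $5/\eta$ values of $\lfloor c_j/g_j\rfloor$ satisfy the inequality in (\ref{eq:pass}).
\end{lemma}
\begin{proof}
The left side of (\ref{eq:pass}) differs from $|x_j-c_j|$ by at most $g_j-1\le\eta\theta_j$. So the inequality holds if $|x_j-c_j|\le(1-\eta)\theta_j$, and it fails if $|x_j-c_j|>(1+\eta)\theta_j$. Multiplying the probabilities over $j$ gives the first claim. The second follows from $\theta_j/g_j\le2/\eta$.\qed
\end{proof}

Next, we turn fitting into linear algebra. A \emph{subrow} of $x$ is obtained by replacing some entries with $*$. The \emph{size} of a row is its number of observed entries.

\begin{lemma}\label{lem:linear}
Consider either rank problem.
\begin{enumerate}
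\item[(a)] If $C$ does not fit $x$, then it does not fit some subrow of $x$ of size at most $r+1$.
\item[(b)] There is $D_0=O(d^r)$, a subspace $W(x)\subseteq\F_2^{D_0}$ for each row, and a subspace $Z_C\subseteq\F_2^{D_0}$ for each feasible $C$, such that $C$ fits $x$ if and only if $W(x)\subseteq Z_C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v_j$ be the $j^{th}$ column of $\V$. We work in a space $E\oplus E'$. The space $E$ has a basis vector $e_y$ for each row $y$ of size at most $r$. The space $E'$ has a basis vector $e_T$ for each set $T$ of $r$ columns. We put
\begin{align*}
W(x)&=\mathrm{span}\{e_y: y\text{ is a subrow of }x\}\oplus W'(x),\\
Z_C&=\mathrm{span}\{e_y: C\text{ fits }y\}\oplus Z'_C,
\end{align*}
where $W'(x),Z'_C\subseteq E'$ are defined below. The first summands detect the unfitted subrows of size at most $r$. So, besides (a), we need two properties. The inclusion $W'(x)\subseteq Z'_C$ must hold if $C$ fits $x$. It must fail if the smallest unfitted subrow of $x$ has size $r+1$.

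\underline{Case 1: the field $\F_2$.}
Here $C$ fits $x$ if and only if the equations $\langle\lambda,v_j\rangle=x_j$, over the observed $j$, have a solution $\lambda\in\F_2^r$. In a minimal inconsistent subsystem, the vectors $v_j$ sum to zero and the values $x_j$ sum to one. No non-empty proper subset of these vectors sums to zero, since otherwise that subset or its complement would be inconsistent. So the subsystem has at most $r+1$ equations, and it has rank $r$ if it has exactly $r+1$. This gives (a).

Let $W'(x)$ be spanned by the vectors $\sum_{j\in T}x_je_{T\setminus\{j\}}$, over all sets $T$ of $r+1$ observed columns. Let $Z'_C$ be the kernel of the linear functional $e_U\mapsto\det\V_U$, where $\V_U$ consists of the columns in $U$. By cofactor expansion, this functional maps the vector for $T$ to the determinant of $\V_T$ with the row $x_T$ appended. The determinant is zero if $C$ fits $x$. It is non-zero if $T$ indexes a minimal inconsistent subsystem.

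\underline{Case 2: the Boolean semiring.}
View $\lambda$ and the $v_j$ as subsets of $[r]$. To match the zeros of $x$, the set $\lambda$ must avoid $U=\bigcup_{j:x_j=0}v_j$. Hence $C$ does not fit $x$ if and only if $v_j\subseteq U$ for some $j$ with $x_j=1$. In that case $v_j$ is covered by at most $|v_j|\le r$ of the zero columns, which gives (a).

If $x$ has an entry equal to $1$, let $W'(x)$ be spanned by the $e_T$ such that $x$ is zero on $T$. Otherwise let $W'(x)=0$. Let $Z'_C$ be spanned by the $e_T$ with $\bigcup_{j\in T}v_j\ne[r]$. If $C$ fits $x$ and $x$ has an entry $1$, then $U\ne[r]$, so the inclusion holds. If the smallest unfitted subrow has size $r+1$, then $r$ zero columns are needed to cover some $v_j$. This forces $v_j=[r]$, and these $r$ columns give a vector $e_T\in W'(x)\setminus Z'_C$.\qed
\end{proof}

Let $\kappa=r+1$ for the rank problems and $\kappa=k$ for the clustering problems. The next lemma is the last one that distinguishes between the problems.

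\begin{lemma}\label{lem:encode}
Fix $B$ probes. There is a vector space of dimension $D=d^\rho(B/\eta)^{O(\rho)}$ over a prime field, with a subspace $W_J(x)$ for each row $x$ and $J\in[B]^\kappa$, and a subspace $Z_C$ for each feasible $C$, such that the following are equivalent for every non-empty $G\subseteq[B]$:
\begin{enumerate}
\item[(i)] some center of $C$ passes all the probes of $G$ on $x$;
\item[(ii)] $W_J(x)\subseteq Z_C$ for all $J\in G^\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the rank problems, let $T_b$ be the column set of probe $b$. Let $W_J(x)=W(y)$, where $y$ is the restriction of $x$ to $T_{J_1}\cup\dots\cup T_{J_\kappa}$. Statement (i) says that $C$ fits the restriction of $x$ to $\bigcup_{b\in G}T_b$. Any $r+1$ columns of this union are covered by $r+1$ of the sets $T_b$. So the equivalence follows from Lemma~\ref{lem:linear}.

For the clustering problems, choose a prime $q$ with $\Delta<q\le2\Delta$. Let $P$ be the direct sum, over $(b,j)\in[B]\times[d]$, of copies of the space of univariate polynomials over $\F_q$ of degree at most $5/\eta$. For an observed column $j$, consider the values of $\lfloor c_j/g_j\rfloor$ in $\{0,\dots,\Delta\}$ that satisfy (\ref{eq:pass}) for probe $b$. By Lemma~\ref{lem:probe}, the monic polynomial with these values as simple roots, and with no other factors, belongs to summand $(b,j)$. Let $P_b(x)\subseteq P$ be the span of these polynomials over the observed $j$.

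A center $c$ defines a linear functional $\pi_c$ on $P$, which evaluates summand $(b,j)$ at the value $\lfloor c_j/g_j\rfloor$ for probe $b$ and adds the results. Then $c$ passes probe $b$ on $x$ if and only if $\pi_c$ vanishes on $P_b(x)$. Inside $P^{\otimes k}$ define
\[
W_J(x)=P_{J_1}(x)\otimes\dots\otimes P_{J_k}(x),\qquad Z_C=\ker(\pi_{c_1}\otimes\dots\otimes\pi_{c_k}).
\]
We have $W_J(x)\not\subseteq Z_C$ if and only if $c_a$ fails probe $J_a$ for every $a\in[k]$. Such a $J\in G^k$ exists exactly when (i) is false.\qed
\end{proof}

The next lemma explains line (5) of the algorithm.

\begin{lemma}[cf.~\cite{karger,quanrud,kps-code}]\label{lem:count}
Let $(W_y)_{y\in Y}$ be subspaces of a $D$-dimensional space, and let $M\ge1$. Put $f(A)=\dim\sum_{y\in A}W_y$, and let $A\subseteq Y$ minimise $Mf(A)-|A|$. For a subspace $Z$, let $A_Z=\{y\in A:W_y\subseteq Z\}$. Then:
\begin{enumerate}
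\item[(a)] $|Y\setminus A|\le MD$;
\item[(b)] $|A\setminus A_Z|$ is either zero or at least $M$;
\item[(c)] for each integer $\alpha\ge1$, at most $((D+1)(|Y|+1))^\alpha$ distinct sets $A_Z$ have $|A\setminus A_Z|\le\alpha M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Comparing $A$ with $Y$ gives (a). Comparing $A$ with a subset $A'$ gives
\begin{equation}\label{eq:strong}
|A\setminus A'|\ge M\,(f(A)-f(A')).
\end{equation}
If $A_Z\ne A$, then $f(A_Z)<f(A)$, which proves (b).

For (c), run the following process from $U=0$. As long as $u=f(A)-\dim U$ exceeds $\alpha$, choose $y$ uniformly from $A\setminus A_U$ and replace $U$ by $U+W_y$. By (\ref{eq:strong}) there are at least $Mu$ choices, and $u$ decreases in every step. Fix a set $A_Z$ as in (c). All chosen elements belong to $A_Z$ with probability at least
\[
\prod_{u=\alpha+1}^{D}\Big(1-\frac{\alpha}{u}\Big)\ge(D+1)^{-\alpha}.
\]
When this happens, $\sum_{y\in A_Z}W_y$ is the sum of the final $U$ and at most $\alpha$ further spaces $W_y$. This sum determines $A_Z$. So, in any outcome of the process, the event happens for at most $(|Y|+1)^\alpha$ sets $A_Z$. Taking expectations gives (c).\qed
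\end{proof}

We can now fix the parameters. Let $\zeta=(\eta/(2nd\Delta))^{c_0}$ for a large enough constant $c_0$. The scales are $t_h=\eta(1+\eta)^h$, and $H$ is the least integer with $t_H\ge2d\Delta^2$. Taking $k=2^r$ in the rank problems, let
\[
B=\Big\lceil\frac{8}{\eta^2}\ln\frac k\zeta\Big\rceil,\qquad
\tau=\Big\lceil\frac8\eta\ln\frac{nH}{\zeta}\Big\rceil,\qquad
\gamma=\frac1{\kappa B^\kappa H},
\]
\[
M=\Big\lceil\frac4{\gamma^2}\ln\frac{4(D+1)(nB^\kappa+1)}{\zeta}\Big\rceil.
\]
Each of $H,B,\tau$ and $M$ is at most $(\log(2nd\Delta)/\eta)^{O(\rho)}$.

\begin{proof}[of Lemma~\ref{lem:halve}]
Let $\omega$ denote a list of $B$ probes. We write $\pr_h$ and $\E_h$ when these probes are independent and have scale $t_h$. Let $A_\omega$ be the set found in line (5), with ties broken by a fixed rule, and let $S_\omega$ be the set of marked rows. Lemma~\ref{lem:count}(a) gives $|S_\omega|\le MD$. Therefore $|S|\le 2HMD/\eta$, and we take this number as $s$. By the Chernoff bound, with probability at least $1-\zeta$ we have
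\begin{equation}\label{eq:rare}
\pr_h[x\in S_\omega]\le\eta\qquad\text{for all $x\in X\setminus S$ and all $h$.}
\end{equation}
Fix such an $S$. Let $\sigma_x\in\{-1,1\}$ be the coins of line (9). The cost of $C$ changes by $\sum_{x\notin S}\sigma_x\Phi(C,x)$. This is zero if $\Phi(C,X)=0$, so it remains to consider the $C$ with $\Phi(C,X)\ge1$.

\underline{Step 1: replacing costs by probes.}
Let $\beta_\omega(x,C)=1$ if no center of $C$ passes more than $B/e$ of the probes on $x$, and let it be $0$ otherwise. Write $\phi=\Phi(C,x)$. If $\phi\ge(1+4\eta)t_h$, Lemma~\ref{lem:probe} shows that each center passes a probe with probability at most $e^{-1-\eta}\le1/e-\eta/4$. If $\phi\le(1-4\eta)t_h$, the nearest center passes with probability at least $e^{-1+\eta}\ge1/e+\eta/4$. By Hoeffding's inequality, $\pr_h[\beta_\omega(x,C)=1]$ is at least $1-\zeta$ in the first case and at most $\zeta$ in the second. For $x\notin S$ define
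\[
\tilde\Phi(C,x)=\sum_{h=0}^{H-1}\eta t_h\cdot\pr_h[\beta_\omega(x,C)=1\text{ and }x\notin S_\omega].
\]
If $\phi=0$, the nearest center passes every probe and $\tilde\Phi(C,x)=0$. If $\phi\ge1$, then (\ref{eq:rare}) and the identity $\eta t_h=t_{h+1}-t_h$ give
\[
(1-\eta-\zeta)\Big(\frac{\phi}{1+4\eta}-\eta\Big)\le\tilde\Phi(C,x)\le\frac{(1+\eta)\phi}{1-4\eta}+\zeta t_H .
\]
Thus $\tilde\Phi(C,x)=(1\pm O(\eta))\Phi(C,x)$ for all $C$ and all $x\notin S$. It now suffices to bound
\begin{equation}\label{eq:disc}
\sum_{x\notin S}\sigma_x\tilde\Phi(C,x)=\sum_{h=0}^{H-1}\eta t_h\,\E_h[\Gamma_\omega(C)],\quad\text{where }\ \Gamma_\omega(C)=\sum_{x\notin S\cup S_\omega}\sigma_x\beta_\omega(x,C).
\end{equation}

\underline{Step 2: a fixed list of probes.}
Fix $\omega$. Let $v_\omega(C)$ be the number of pairs $(x,J)\in A_\omega$ with $W_J(x)\not\subseteq Z_C$. If $x\notin S_\omega$, all pairs $(x,J)$ belong to $A_\omega$. By Lemma~\ref{lem:encode}, the set $(A_\omega)_{Z_C}$ then determines which sets of probes are passed on $x$ by a single center. Hence it determines $\beta_\omega(x,C)$. Moreover, if $\beta_\omega(x,C)=1$, then no center passes all the probes, so $x$ contributes at least one to $v_\omega(C)$.

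Thus $\Gamma_\omega(C)$ is a sum of at most $v_\omega(C)$ independent signs, and it depends on $C$ only through $(A_\omega)_{Z_C}$. Call $\omega$ \emph{good} for $\sigma$ if $|\Gamma_\omega(C)|\le\gamma\,v_\omega(C)$ for all $C$. Group the sets $(A_\omega)_{Z_C}$ with $v_\omega(C)>0$ according to $\alpha=\lceil v_\omega(C)/M\rceil$. Lemma~\ref{lem:count}(b) gives $v_\omega(C)\ge\alpha M/2$. By Lemma~\ref{lem:count}(c) and Hoeffding's inequality,
\[
\pr_\sigma[\omega\text{ is not good}]\le\sum_{\alpha\ge1}\big((D+1)(nB^\kappa+1)\big)^\alpha\cdot2e^{-\gamma^2\alpha M/4}\le\sum_{\alpha\ge1}2(\zeta/4)^\alpha\le\zeta.
\]

\underline{Step 3: averaging over the probes.}
By Markov's inequality, with probability at least $1-H\sqrt\zeta$ the coins satisfy $\pr_h[\omega\text{ is not good}]\le\sqrt\zeta$ for all $h$. This event does not depend on $C$. Assume that it holds, and let $C$ be arbitrary.

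If $W_J(x)\not\subseteq Z_C$, then by Lemma~\ref{lem:encode} the center nearest to $x$ fails one of the $\kappa$ probes in $J$. By Lemma~\ref{lem:probe} this has probability at most $2\kappa\Phi(C,x)/t_h$. Hence $\E_h[v_\omega(C)]\le2\kappa B^\kappa\Phi(C,X)/t_h$. Since always $|\Gamma_\omega(C)|\le n$, the absolute value of (\ref{eq:disc}) is at most
\[
\sum_{h=0}^{H-1}\eta t_h\Big(\frac{2\gamma\kappa B^\kappa\Phi(C,X)}{t_h}+n\sqrt\zeta\Big)\le2\eta\,\Phi(C,X)+nt_H\sqrt\zeta\le3\eta\,\Phi(C,X).
\]
The total failure probability is at most $\zeta+H\sqrt\zeta\le(100n)^{-2}$.\qed
\end{proof}

\paragraph{One pass}
Let $L=\lceil\log_2(100n)\rceil$. All weights will be powers of two. To \emph{reduce} a weighted set, we apply {\tt Halve} to its rows of weight $2^i$, for $i=0,\dots,L-1$ in this order. We abort if a row ever reaches weight $2^L$. That requires the row to win $L$ coin tosses, so we abort with probability at most $1/100$. A reduced set has at most $Ls$ rows, and a reduction changes every cost by a factor $(1\pm O(\eta))^L$.

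We use the merge-and-reduce scheme~\cite{bs}. Each new row is a summary of level $0$. Whenever two summaries have the same level, we replace them by the reduction of their union, which has the next level. At most $L$ summaries are stored between merges, and each row takes part in at most $L$ reductions. There are at most $nL$ calls to {\tt Halve}, so all of them succeed with probability at least $0.99$. If $\eta$ is a small enough constant multiple of $\eps/L^2$, the union of the stored summaries is an $\eps$-coreset. It has at most $L^2s=\tO(d^\rho)$ rows, which take $\tO(d^{\rho+1})$ bits.

\paragraph{Time and working space}
The subspaces in Lemma~\ref{lem:encode} have polynomially many explicit generators, whose coordinates can be computed when needed. To evaluate $f$, we scan the generators and keep the names of a maximal independent subset. Each independence test takes randomised polynomial time and $\tO(D)$ bits by black-box linear algebra~\cite{ks}, and its error probability can be made negligible.

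Line (5) minimises a submodular function with polynomially bounded integer values. Projected subgradient descent on its Lov\'asz extension reaches error less than one in polynomially many steps, and the best level set is then an exact minimiser~\cite{bach}. This method stores $O(1)$ numbers for each of the $\tO(d^\rho)$ pairs $(x,J)$. So the whole pass runs in polynomial time within $\tO(d^{\rho+1})$ bits.\footnote{Radii larger than $2\Delta$ impose no condition and may be replaced by $2\Delta$. A probe is then described by the bounded integers $g_j$ and $\lfloor\theta_j/g_j\rfloor$, which can be sampled with negligible error in total variation.}

\paragraph{Finding a solution}
The best feasible $C$ for an $(\eps/3)$-coreset is a $(1+\eps)$-approximation, and it can be found by enumeration. To compete with real centers in the Euclidean problem, we first multiply all entries by $g=\lceil2nd/\eps\rceil$. In the original units, the optimum is either zero and attained by integer centers, or it is at least $1/2$. Rounding the coordinatewise means of the optimal clusters to multiples of $1/g$ adds at most $nd/g^2\le\eps/2$ to the cost. So the finer grid contains a $(1+\eps)$-approximate solution. Rescaling $\eps$ by a constant proves Theorem~\ref{thm:upper}.

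\section{One-pass lower bounds (Proof of Theorem~\ref{thm:onepass})}\label{sec:onepass}
An \emph{$(N,m,\ell)$-graph} is a bipartite graph with $N$ vertices on each side, whose edges are partitioned into induced matchings $M_1,\dots,M_\ell$ of size $m$. A matching is induced if the graph has no other edge between its vertices.

We reduce from the Index problem. Alice holds a uniformly random string of $K$ bits, and Bob holds a uniformly random position. If Bob finds the bit in that position with probability at least $0.6$ after one message from Alice, then the message has $\Omega(K)$ bits~\cite{knr}.

\begin{lemma}\label{lem:rs}
Let $r\ge1$ and $k\ge2$. Suppose that an $(N,m,\ell)$-graph exists, with $\ell\le N$ and $N$ large enough. For each of the four problems, a one-pass $(1+\frac{m}{400N})$-approximation algorithm needs $\Omega(N^{\rho-1}m\ell)$ bits on inputs with $O(N)$ columns and $N^{O(1)}$ rows.
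\end{lemma}
\begin{proof}
The columns consist of parts $P_1,\dots,P_\rho$, of $\rho$ \emph{tags}, and of one further column $w$. The part $P_1$ contains the left vertices of the graph and $\ell$ \emph{selectors} $s_1,\dots,s_\ell$. Every other part has $N$ columns. Let $Q=P_2\times\dots\times P_\rho$; for $\rho=1$ this set contains only the empty tuple.

Alice has a bit $z(q,e)$ for each $q\in Q$ and each edge $e$. For each $q=(q_2,\dots,q_\rho)$ and each right vertex $v$, she inserts two copies of a row $x(q,v)$. Its observed entries are:
\begin{itemize}
\item a $1$ in column $w$;
\item a $0$ in each of the columns $q_2,\dots,q_\rho$;
\item a $0$ in column $u$, for every edge $e=(u,v)$ with $z(q,e)=1$;
\item a $0$ in column $s_i$, for every $i$ such that $M_i$ does not cover $v$.
\end{itemize}
She then sends the memory of the algorithm to Bob.

Bob wants the bit $z(q^*,e^*)$, where $e^*\in M_{i^*}$. Let $U$ be the set of left vertices of $M_{i^*}$. He forms rows $b_1,\dots,b_\rho$. Each $b_a$ has a $1$ in column $w$ and in the $a^{th}$ tag. For $a\ge2$, the row $b_a$ also has a $1$ in column $q^*_a$. The row $b_1$ has a $1$ in column $s_{i^*}$, and its entries in $U$ are missing. All other entries are $0$. Bob inserts $N^{\rho+4}$ copies of each $b_a$. For each $u\in U$, he also inserts one row whose only observed entry is a $1$ in column $u$.

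\underline{Case 1: the binary problems.}
Consider a solution that fits all the $b_a$. We claim that its centers, or the rows of $\V$, may be taken to be completions $c_1,\dots,c_\rho$ of $b_1,\dots,b_\rho$. For $k$-means, the tags force the $b_a$ to use different centers. Over $\F_2$, the tags make the completions independent, so they are a basis of the row space. Over the Boolean semiring, $b_a$ uses a row of $\V$ that contains the $a^{th}$ tag, and no other $b_{a'}$ can use that row. This accounts for all $r$ rows of $\V$, so each $b_a$ uses exactly one.

Such a solution is determined by the entries $(y_u)_{u\in U}$ of $c_1$. For $u\in U$, write $z_u=z(q^*,e)$, where $e$ is the edge of $M_{i^*}$ at $u$. The costs are as follows.
\begin{itemize}
\item If $q_a\ne q^*_a$ for some $a$, then $c_a$ fits $x(q,v)$.
\item The row $x(q^*,v)$ has cost at most $1$, using $c_2$ for $k$-means and the zero vector for the rank problems. Every center other than $c_1$ has a mismatch, either in column $w$ or in some column $q^*_a$.
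\item If $M_{i^*}$ does not cover $v$, then $c_1$ has a mismatch in column $s_{i^*}$, so $x(q^*,v)$ has cost $1$. If $(u,v)\in M_{i^*}$, then $u$ is the only neighbour of $v$ in $U$, so the cost is $z_uy_u$.
\item Bob's row for $u$ has cost $1-y_u$.
\end{itemize}
The total cost is
\[
2(N-m)+\sum_{u\in U}(2z_uy_u+1-y_u).
\]
It is minimised by $y_u=1-z_u$, and the minimum is at most $2N$. Each wrong value of $y_u$ adds one. An approximate solution has cost at most $4N$, so it fits all the $b_a$. Its excess cost is at most $m/200$. Hence it reveals all but $m/200$ of the bits $z_u$.

\underline{Case 2: real centers.}
Again, an approximate solution has cost at most $4N$. So each $b_a$ is within Euclidean distance $2N^{-(\rho+3)/2}$ of a center on its observed entries, and these centers are distinct. Move them so that they agree with the $b_a$. There are at most $3N^\rho$ other rows, and the square root of their total cost increases by $O(N^{-3/2})$. So the cost increases by $O(1/N)$. The calculation above now gives the cost
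\[
2(N-m)+\sum_{u\in U}\Big(2z_u\min(y_u^2,1)+\min((1-y_u)^2,1)\Big).
\]
A term with $z_u=0$ is minimised at $y_u=1$, and a term with $z_u=1$ is minimised at $y_u=1/3$. Bob guesses $z_u=0$ exactly when $y_u\ge2/3$. Each wrong guess accounts for at least $1/9$ of excess cost. The excess is at most $m/200+O(1/N)$, so at most $m/10$ guesses are wrong.

In both cases, the stream does not depend on which edge of $M_{i^*}$ is $e^*$. Bob is therefore correct with probability at least $\frac23\cdot\frac9{10}=0.6$. Since Alice has $N^{\rho-1}m\ell$ bits, the lemma follows.\qed
\end{proof}

To prove Theorem~\ref{thm:onepass}(a), we use the graph of Ruzsa and Szemer\'edi~\cite{rs}. By Behrend's theorem~\cite{behrend}, there is a set $\Sigma\subseteq[N]$ of size $m=N2^{-O(\sqrt{\log N})}$ with no non-trivial three-term arithmetic progression. On two copies of $[3N]$, take the matchings
\begin{equation}\label{eq:behrend}
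M_i=\{(i+a,\ i+2a):a\in\Sigma\},\qquad i\in[N].
\end{equation}
An edge determines both $i$ and $a$, so the matchings are disjoint. If $(i+a,i+2a')$ is an edge with $a,a'\in\Sigma$, then $2a'-a\in\Sigma$, which forces $a=a'$. So this is a $(3N,m,N)$-graph, and Lemma~\ref{lem:rs} gives (a).

For (b), we use the $(N,m,\ell)$-graphs of Fischer {\it et al.}~\cite{fischer}, which have $m=\Omega(N)$ and $\ell=N^{\Omega(1/\log\log N)}$. This proves Theorem~\ref{thm:onepass}.

\begin{proof}[of Proposition~\ref{prop:exact}]
Apply the construction of Lemma~\ref{lem:rs} to a single perfect matching, so that $m=N$ and $\ell=1$. For $e^*=(u,v)$, let $y$ be the indicator vector of $u$. The resulting solution fits all of Alice's rows except possibly $x(q^*,v)$, which has cost $z(q^*,e^*)$.

If all bits are $1$, a coreset of Alice's rows must therefore contain each of the $N^\rho$ rows $x(q,v)$. For the decision problem, Bob inserts only $b_1,\dots,b_\rho$, with $b_1$ completed by $y$. The optimum is zero if and only if $z(q^*,e^*)=0$. So $\Omega(N^\rho)$ bits are needed.

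We turn to the upper bound. A set of $k$ centers fits a row if and only if it fits all its subrows of size at most $k$. So for $k$-means it suffices to record, in $O(d^k)$ bits, which of these subrows have occurred. For the rank problems, examine the subrows $y$ of size at most $r+1$ of each arriving row. Keep $y$ if $W(y)$ is not contained in the sum of the spaces of the subrows kept so far. At most $D_0$ subrows are kept, and each takes $O(\log d)$ bits. The containment can be tested by enumeration in $O(D_0)$ bits. By Lemma~\ref{lem:linear}, a solution fits the kept subrows if and only if it fits the whole stream.\qed
\end{proof}

\section{Multi-pass lower bound (Proof of Theorem~\ref{thm:multipass})}\label{sec:multipass}
A second pass defeats the construction above, because Bob's rows reveal which matching is relevant. We now let the solution itself choose the matching. To control this choice, we use publicly known rows that are repeated so often that every good solution fits them. We call them \emph{hard} rows. In this section $r\ge2$, the field is $\F_2$, and $v_u$ denotes column $u$ of $\V$.

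\begin{lemma}\label{lem:circuit}
Let $F$ be a 3-CNF formula. For each variable, choose two distinct non-zero vectors of $\F_2^r$ to represent false and true. There is a set of $O(|F|)$ hard rows on $O(|F|)$ columns, including a column for each variable and a column $p_y$ for each non-zero $y\in\F_2^r$, with the following properties.
\begin{enumerate}
\item[(a)] If $\V$ fits the hard rows, then after a change of basis $v_{p_y}=y$ for all $y$, and the columns of the variables represent a satisfying assignment of $F$.
\item[(b)] Every satisfying assignment arises in this way.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $a\in[r]$, include the row with entry $y_a$ in each column $p_y$. If $\V$ fits these rows, there is an $r\times r$ matrix $\Lambda$ with $\Lambda v_{p_y}=y$ for all $y$. This matrix is invertible, so we may replace $\V$ by $\Lambda\V$.

Think of the non-zero vectors as colours. There are at least three of them. A row whose only observed entry is a $1$ in column $u$ is fitted exactly when $v_u\ne0$, and we include this row for every column. A row with a $1$ in column $u$ and a $0$ in column $u'$ is then fitted exactly when $v_u\ne v_{u'}$. By taking $u'=p_y$, we can restrict $u$ to any list of colours. So we can express list colouring.

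Suppose that $y$ is not in the list of $u'$, and let $y'\ne y$. Add a column with list $\{y,y'\}$ that must differ from both $u$ and $u'$. This forbids exactly the combination $(v_u,v_{u'})=(y,y')$. Two such gadgets copy a variable represented by the colours $(y_0,y_1)$ to one represented by $(y_0,y_2)$, and the first colour can be changed in the same way. At most three such copies turn any representation into any other.

For each clause, add a column with a list of three colours. Copy the $i^{th}$ literal to a representation that avoids the $i^{th}$ colour. Forbid the combination in which the clause has the $i^{th}$ colour and this literal is false. The clause column can then be coloured exactly when the clause is satisfied.\qed
\end{proof}

Next, we need rows that play the role of Alice's rows in Section~\ref{sec:onepass} when all columns are non-zero. Let $f_0,\dots,f_{r-1}$ be a basis of $\F_2^r$, and let $f_r$ be their sum. Consider parts $P_1,\dots,P_r$ whose columns are either \emph{on} or \emph{off}. A column of $P_a$ that is on has value $f_a$. A column that is off has value $f_0$, except that for odd $r$ the off value in $P_r$ is $f_0+f_1$.

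A \emph{soft} row observes the column $p_{f_0}$, some columns of $P_1$, and exactly one column of each other part. Its entry in $P_r$ is $(r+1)\bmod2$. All its other observed entries are $1$.

\begin{lemma}\label{lem:soft}
Suppose that $v_{p_{f_0}}=f_0$ and that every column of $P_1,\dots,P_r$ is on or off. A soft row has cost $1$ if it observes an on column in every part. Otherwise it has cost $0$.
\end{lemma}
\begin{proof}
The functional that equals $1$ on $f_0,\dots,f_{r-1}$ matches every entry, except for the entry in $P_r$ when that column is on. So the cost is at most $1$, and it is $0$ if the column in $P_r$ is off.

Suppose that the column in $P_r$ is on. If all observed columns of some $P_a$ with $a<r$ are off, change the value of the functional on $f_a$ to $0$. It then matches every entry. Otherwise the row observes columns with values $f_0,\dots,f_r$. These vectors sum to zero, while the corresponding entries sum to one. So no functional matches them all.\qed
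\end{proof}

We reduce from set disjointness, which needs $\Omega(K)$ bits of randomised communication on a universe of size $K$, with any number of rounds~\cite{kalyan}. Let $N$ be a large power of two, and use the matchings (\ref{eq:behrend}). By Spielman's theorem~\cite{spielman}, there are a constant $0<\delta\le1$ and an encoding
\[
\mathrm{Enc}:\{0,1\}^{m'}\to\{0,1\}^{\Sigma},\qquad m'\ge\delta m,
\]
that has minimum distance at least $\delta m$ and is computed by a circuit of size $O(m)$.

Each of $P_2,\dots,P_r$ has $N$ columns, and $Q=P_2\times\dots\times P_r$. Number the players $1$ and $2$. Player $j$ holds a string $z_j(q,i)\in\{0,1\}^{m'}$ for each $q\in Q$ and $i\in[N]$. They must decide whether $z_1(q,i)$ and $z_2(q,i)$ have a common $1$ for some $(q,i)$. This is disjointness with $K=N^rm'$.

\paragraph{The hard rows}
The part $P_1$ consists of selectors $s_1,\dots,s_N$ and of the columns $(j,u,b)\in\{1,2\}\times[3N]\times\{0,1\}$. Consider a circuit with inputs $q^*\in Q$, $i^*\in[N]$ and $y_1,y_2\in\{0,1\}^{m'}$. It checks that $y_1$ and $y_2$ have a common $1$. It has an output for each column of $P_1,\dots,P_r$, and it turns on exactly the following columns:
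\begin{itemize}
\item the columns $q^*_2,\dots,q^*_r$ and the selector $s_{i^*}$;
\item the columns $(j,\ i^*+a,\ 1-\mathrm{Enc}(y_j)_a)$, for $j\in\{1,2\}$ and $a\in\Sigma$.
\end{itemize}
The circuit consists of decoders, two encoders and shifts by $i^*$, so it has size $O(N\log N)$. Write its gates and the check as a 3-CNF formula and apply Lemma~\ref{lem:circuit}, representing the outputs by the on and off values above. Repeat every hard row $7N$ times. The number of columns is $d=O(N\log N)$.

\paragraph{The soft rows}
For each $q\in Q$ and each right vertex $v\in[3N]$, player $j$ inserts one soft row. Besides $p_{f_0}$, it observes:
\begin{itemize}
\item the columns $q_2,\dots,q_r$;
\item the selector $s_i$, for every $i$ such that $M_i$ does not cover $v$;
\item the column $(j,\ i+a,\ \mathrm{Enc}(z_j(q,i))_a)$, for all $i\in[N]$ and $a\in\Sigma$ with $v=i+2a$.
\end{itemize}

Consider a solution that fits the hard rows, and let $(q^*,i^*,y_1,y_2)$ be the circuit inputs that it represents. By Lemma~\ref{lem:soft}, the soft rows with $q\ne q^*$ have cost zero. A row with $q=q^*$ has cost one if $M_{i^*}$ does not cover $v$. Otherwise $v=i^*+2a$ for some $a\in\Sigma$. Since $M_{i^*}$ is induced, the only observed column of $P_1$ that can be on is the one that comes from the edge $(i^*+a,v)$. It is on exactly when $\mathrm{Enc}(y_j)$ and $\mathrm{Enc}(z_j(q^*,i^*))$ differ in position $a$. So the total cost is
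\[
2(3N-m)+\sum_{j=1}^2\big\|\mathrm{Enc}(y_j)-\mathrm{Enc}(z_j(q^*,i^*))\big\|_0 .
\]

If the players' sets intersect, we can take $y_j=z_j(q^*,i^*)$ for a suitable pair $(q^*,i^*)$. The optimum is then $2(3N-m)$. If the sets are disjoint, the check in the circuit forces $y_j\ne z_j(q^*,i^*)$ for some $j$, so the cost is at least $2(3N-m)+\delta m$. A solution that does not fit the hard rows costs at least $7N$, which is larger still.

For $\eps=\delta m/(7N)=2^{-O(\sqrt{\log d})}$, the cost of any $(1+\eps)$-approximate solution distinguishes these two cases. The players simulate a $p$-pass algorithm by exchanging its memory at most $2p$ times. With $O(d)$ further bits they share its output $\V$ and compute the cost of $\V$ exactly. Since $d=o(N^rm')$, the memory has $\Omega(N^rm'/p)=d^{r+1-o(1)}/p$ bits. This proves Theorem~\ref{thm:multipass}.

\section{Conclusion and open problems}\label{sec:conclusion}
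We determined the exponent of $d$ in the space of one-pass approximation schemes for incomplete data, when the dependence on $1/\eps$ is polynomial. It is $r+1$ for rank $r$ over $\F_2$ and over the Boolean semiring, and it is $k+1$ for $k$-means with $k\ge2$. In each case the exponent of the optimal coreset size is smaller by one. Over $\F_2$ with $r\ge2$, no constant number of passes lowers the space exponent.

Several questions remain. We do not know whether additional passes help for $k$-means, for the Boolean semiring, or for rank one. It would also be useful to have tight bounds in terms of the number of missing entries per row.

The main gap concerns constant $\eps$. Suppose that, for every constant $\eps$, one pass and $d^{\rho+1-\Omega(1)}$ bits were enough on inputs with polynomially many rows. By Lemma~\ref{lem:rs}, every $(N,\Omega(N),\ell)$-graph would then have $\ell\le N^{1-\Omega(1)}$. To our knowledge this is an open problem about Ruzsa--Szemer\'edi graphs. A stronger lower bound, on the other hand, need not come from such graphs.
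\begin{quote}
{\it Is there a constant $\eps>0$ for which one-pass $(1+\eps)$-approximate binary $\ell_0$-rank-$r$ approximation with missing entries needs $d^{r+1-o(1)}$ bits?}
\end{quote}

\end{document}
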